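# Distributionally Robust Experts by Completing a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least squares predictor can be protected against domain shift by minimizing its worst-case loss over all distributions whose moments are close to those of both a source and a target sample. Taskesen, Yue, Blanchet, Kuhn and Nguyen (2021) showed that this predictor can be read off from a semidefinite program when closeness is measured by a Kullback-Leibler or a Wasserstein-type divergence. We give a short, self-contained proof of both of their theorems. Optimality of the predictor follows by completing a square, with no minimax theorem, duality, differentiation or compactness. The same computation shows that the predictor is unique and identifies a worst-case distribution.

## 1. Introduction

When labelled data from a target domain are scarce, data from a related source domain can narrow down the plausible target distributions. The "Surround, then Intersect" (SI) strategy of Taskesen et al. (2021) places a ball around the empirical moments of each domain and hedges against the intersection of the two balls. The two theorems of that paper, Theorems 5.2 and 5.4, state that the resulting robust predictor, called an *expert*, is the ordinary least squares predictor for a second moment matrix computed by semidefinite programming.

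The original argument first shows that the set of admissible moments is convex and compact. It then exchanges minimization and maximization by the theorem of Sion (1958). This equates two optimal values, after which the minimizer is identified through uniqueness of the best response. We instead check the proposed predictor directly, in two steps.

1. **Optimality.** Move a fraction $\theta$ of the way from the computed matrix toward any other admissible matrix. The loss of the proposed predictor changes linearly in $\theta$, while refitting gains only $O(\theta^2)$. The refitted loss cannot increase, so the linear change cannot be positive.
2. **Feasibility.** Each auxiliary variable in the two programs has a best value. Substituting it returns the definition of the balls.

**Contributions.** We prove both theorems under their original assumptions.

- One inequality, (A.2), replaces the minimax theorem, the verification of its hypotheses and the recovery of the minimizer. It serves both divergences, and the convexity that it needs is visible in the programs.
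- We derive the constraints of the Wasserstein program from one singular value decomposition. The original proof omits this derivation and imports a compactness lemma from Shafieezadeh-Abadeh et al. (2018).
- Zero radii, balls that merely touch and, in the Wasserstein case, singular covariance matrices need no separate treatment. We also verify, in an independent step, that both programs attain their optimal values.

Section 2 sets up the problem, Section 3 treats an arbitrary convex set of second moments, and Section 4 specializes to the SI strategy.

**Literature Review.** Intersections of ambiguity sets have since been studied by Wang et al. (2024) and Şen et al. (2026), among others, but we know of no later proof of the two theorems. A precursor for one Wasserstein ball is Theorem 2.5 of Shafieezadeh-Abadeh et al. (2018).

The principle that a best response to a least favorable model is minimax is classical, as is the idea of testing it along segments. Verdú and Poor (1984) establish it for general convex games under a regularity condition. Kim and Boyd (2008) obtain saddle points for the ratio $x^\top a/\sqrt{x^\top Bx}$, of which the inverse square root of our loss is an instance. Proposition 3.1 is a case of this principle, and we do not claim its conclusion as new. Our point is that an explicit quadratic remainder makes the general theory unnecessary here.

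The determinant computation in the Kullback-Leibler case comes from Taskesen et al. (2021), and we include it in full. The trace formula in Lemma A.1 goes back to Dowson and Landau (1982) and Olkin and Pukelsheim (1982), and Kuhn et al. (2025, Section 2.1) use it to describe moment balls. Common proofs rely on the description of positive block matrices by contractions (Watrous, 2013; Bhatia et al., 2019, Theorem 2). We use instead the idea of rotating matrix factors, due to Uhlmann (1976); see also Bhatia et al. (2019, Theorem 1) and Skrzypczyk and Cavalcanti (2023, Section 3.5.1).

**Notation.** We write $\mathbb S^p$, $\mathbb S^p_+$ and $\mathbb S^p_{++}$ for the symmetric, positive semidefinite and positive definite matrices of order $p$. Proofs appear in the Appendix.

## 2. Problem Statement and Background

Let $X\in\mathbb R^d$ be a covariate and $Y\in\mathbb R$ a response, and put $p=d+1$. We compare mean-covariance pairs of $(X,Y)$ in two ways.

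**Definition 2.1 (Kullback-Leibler-type divergence).** For $\Sigma,\widehat\Sigma\in\mathbb S^p_{++}$, set
$$
\mathbb D\big((\mu,\Sigma)\,\|\,(\widehat\mu,\widehat\Sigma)\big)=(\mu-\widehat\mu)^\top\widehat\Sigma^{-1}(\mu-\widehat\mu)+\operatorname{Tr}[\Sigma\widehat\Sigma^{-1}]-\log\det(\Sigma\widehat\Sigma^{-1})-p.
$$
The value is $+\infty$ if $\Sigma$ is singular.

**Definition 2.2 (Wasserstein-type divergence).** For $\Sigma,\widehat\Sigma\in\mathbb S^p_+$, set
$$
\mathbb W\big((\mu,\Sigma)\,\|\,(\widehat\mu,\widehat\Sigma)\big)=\|\mu-\widehat\mu\|_2^2+\operatorname{Tr}\big[\Sigma+\widehat\Sigma-2(\widehat\Sigma^{1/2}\Sigma\widehat\Sigma^{1/2})^{1/2}\big].
$$

Fix $\psi\in\{\mathbb D,\mathbb W\}$ and $\varepsilon>0$. For each domain $k\in\{\mathrm S,\mathrm T\}$, fix a center $(\widehat\mu_k,\widehat\Sigma_k)\in\mathbb R^p\times\mathbb S^p_+$ and a radius $\rho_k\ge0$. If $\psi=\mathbb D$, Definition 2.1 requires $\widehat\Sigma_k\succ0$. The SI moment set is
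$$
\mathbb U=\Big\{(\mu,\Sigma)\in\mathbb R^p\times\mathbb S^p_+:\ \psi\big((\mu,\Sigma)\,\|\,(\widehat\mu_k,\widehat\Sigma_k)\big)\le\rho_k\ \ \forall k\in\{\mathrm S,\mathrm T\},\ \ \Sigma+\mu\mu^\top\succeq\varepsilon I_p\Big\}.
$$
Let $\mathbb B$ consist of all distributions on $\mathbb R^p$ whose mean-covariance pair lies in $\mathbb U$. An expert is a solution of
$$
\inf_{\beta\in\mathbb R^d}\ \sup_{\mathbb Q\in\mathbb B}\ \mathbb E_{\mathbb Q}\big[(\beta^\top X-Y)^2\big].\tag{1}
$$

If $\mathbb Q$ has second moment matrix
$$
M=\begin{bmatrix}M_{XX}&M_{XY}\\M_{XY}^\top&M_{YY}\end{bmatrix},
$$
then the expectation in (1) equals
$$
\ell(\beta,M)=\beta^\top M_{XX}\beta-2\beta^\top M_{XY}+M_{YY}.
$$
Every pair in $\mathbb U$ is realized by a possibly degenerate Gaussian distribution. The objective of (1) is therefore $\sup_{M\in\mathbb K}\ell(\beta,M)$, where
$$
\mathbb K=\{\Sigma+\mu\mu^\top:(\mu,\Sigma)\in\mathbb U\}.
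$$

## 3. Predictor Generation via a Least Favorable Matrix

Consider the program
$$
\sup\left\{\tau\ :\ \tau\ge0,\quad M\in\mathbb K,\quad\begin{bmatrix}M_{XX}&M_{XY}\\M_{XY}^\top&M_{YY}-\tau\end{bmatrix}\succeq0\right\},\tag{2}
$$
which seeks the admissible matrix with the largest least squares error. The next result does not depend on the particular form of $\mathbb K$.

**Proposition 3.1 (Saddle point).** *Let $\mathbb K$ be any convex subset of $\{M\in\mathbb S^p:M\succeq\varepsilon I_p\}$. If $(\tau^\star,M^\star)$ solves (2) and $\beta^\star=(M^\star_{XX})^{-1}M^\star_{XY}$, then*
$$
\ell(\beta^\star,M)\ \le\ \tau^\star\ \le\ \ell(\beta,M^\star)-\varepsilon\|\beta-\beta^\star\|_2^2\qquad\forall M\in\mathbb K,\ \beta\in\mathbb R^d.\tag{3}
$$
*In particular, $\beta^\star$ is the unique minimizer of $\sup_{M\in\mathbb K}\ell(\beta,M)$, and the minimum equals $\tau^\star$.*

It thus remains to describe $\mathbb K$ by convex constraints.

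## 4. "Surround, then Intersect" Experts

### 4.1. Kullback-Leibler-type Divergence

The first result is Theorem 5.2 of Taskesen et al. (2021), with uniqueness and the optimal value made explicit.

**Theorem 4.1 (SI-KL expert).** *Let $\psi=\mathbb D$ and $\mathbb B\ne\emptyset$. Take any optimal solution of the convex program*
$$
\begin{array}{cl}
\sup&\tau\\
\mathrm{s.t.}&\tau\ge0,\quad\mu\in\mathbb R^p,\quad M\in\mathbb S^p,\quad t\in[0,1)\\[1mm]
&\widehat\mu_k^\top\widehat\Sigma_k^{-1}\widehat\mu_k-2\widehat\mu_k^\top\widehat\Sigma_k^{-1}\mu+\operatorname{Tr}[M\widehat\Sigma_k^{-1}]\\
&\qquad-\log\det(M\widehat\Sigma_k^{-1})-\log(1-t)-p\le\rho_k\qquad\forall k\in\{\mathrm S,\mathrm T\}\\[1mm]
&\begin{bmatrix}M&\mu\\\mu^\top&t\end{bmatrix}\succeq0,\quad M\succeq\varepsilon I_p,\quad\begin{bmatrix}M_{XX}&M_{XY}\\M_{XY}^\top&M_{YY}-\tau\end{bmatrix}\succeq0.
\end{array}\tag{4}
$$
*Then $\beta^\star=(M^\star_{XX})^{-1}M^\star_{XY}$ is the unique solution of (1), and the optimal values of (1) and (4) agree.*

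### 4.2. Wasserstein-type Divergence

The second result is their Theorem 5.4, with the same additions. The printed program leaves the lower right entry of the block matrix containing $M-H$ blank. We restore the entry $1$, so that the constraint expresses $H\preceq M-\mu\mu^\top$.

**Theorem 4.2 (SI-Wasserstein expert).** *Let $\psi=\mathbb W$ and $\mathbb B\ne\emptyset$. Take any optimal solution of the linear semidefinite program*
$$
\begin{array}{cl}
\sup&\tau\\
\mathrm{s.t.}&\tau\ge0,\quad\mu\in\mathbb R^p,\quad M,H\in\mathbb S^p_+,\quad C_{\mathrm S},C_{\mathrm T}\in\mathbb R^{p\times p}\\[1mm]
&\|\widehat\mu_k\|_2^2-2\widehat\mu_k^\top\mu+\operatorname{Tr}[M+\widehat\Sigma_k-2C_k]\le\rho_k,\quad\begin{bmatrix}H&C_k\\C_k^\top&\widehat\Sigma_k\end{bmatrix}\succeq0\qquad\forall k\in\{\mathrm S,\mathrm T\}\\[3mm]
&\begin{bmatrix}M-H&\mu\\\mu^\top&1\end{bmatrix}\succeq0,\quad M\succeq\varepsilon I_p,\quad\begin{bmatrix}M_{XX}&M_{XY}\\M_{XY}^\top&M_{YY}-\tau\end{bmatrix}\succeq0.
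\end{array}\tag{5}
$$
*Then $\beta^\star=(M^\star_{XX})^{-1}M^\star_{XY}$ is the unique solution of (1), and the optimal values of (1) and (5) agree.*

The optimal solutions to which the theorems refer always exist. This is the only place where compactness enters.

**Proposition 4.3 (Solvability).** *Under the assumptions of Theorems 4.1 and 4.2, respectively, the suprema in (4) and (5) are attained.*

**Concluding Remarks.** By (3), the Gaussian distribution with mean $\mu^\star$ and second moment matrix $M^\star$ is a worst-case distribution for $\beta^\star$. The proof also covers inexact solutions. If $(\tau,M)$ is merely feasible and $\beta=M_{XX}^{-1}M_{XY}$, then (A.1) and (3) give $\tau+\varepsilon\|\beta-\beta^\star\|_2^2\le\ell(\beta^\star,M)\le\tau^\star$. An optimality gap of $\delta$ thus yields a predictor within $\sqrt{\delta/\varepsilon}$ of the expert. Finally, all arguments apply unchanged to any finite number of balls.

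## A. Appendix

No result from the references is used below. We rely on the singular value decomposition and the following textbook facts:

- If $P\succ0$, then $\begin{bmatrix}P&Q\\Q^\top&R\end{bmatrix}\succeq0$ exactly when $R\succeq Q^\top P^{-1}Q$ (Schur complement).
- The products $PQ$ and $QP$ have the same nonzero eigenvalues, with multiplicities.
- The function $\log\det$ is concave on $\mathbb S^p_{++}$, and the square root is continuous on $\mathbb S^p_+$.

### A.1. Proof of Section 3

*Proof of Proposition 3.1.* For $M\in\mathbb K$, put
$$
s(M)=M_{YY}-M_{XY}^\top M_{XX}^{-1}M_{XY}\ge0,\qquad r(\beta,M)=M_{XX}\beta-M_{XY}.
$$
The matrix inequality in (2) says that $\tau\le s(M)$, so $\tau^\star=s(M^\star)=\max_{\mathbb K}s$. Completing the square gives
$$
\ell(\beta,M)=s(M)+r(\beta,M)^\top M_{XX}^{-1}\,r(\beta,M).\tag{A.1}
$$
Since $r(\beta,M^\star)=M^\star_{XX}(\beta-\beta^\star)$ and $M^\star_{XX}\succeq\varepsilon I_d$, this yields both $\ell(\beta^\star,M^\star)=\tau^\star$ and the right inequality in (3).

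Now take $M\in\mathbb K$ and $\theta\in(0,1]$, and let $M_\theta=(1-\theta)M^\star+\theta M\in\mathbb K$. Both $\ell$ and $r$ are linear in the matrix, and $r(\beta^\star,M^\star)=0$. Hence $r(\beta^\star,M_\theta)=\theta\,r(\beta^\star,M)$, and (A.1) gives
$$
(1-\theta)\tau^\star+\theta\,\ell(\beta^\star,M)\ =\ \ell(\beta^\star,M_\theta)\ \le\ \tau^\star+\frac{\theta^2}{\varepsilon}\|r(\beta^\star,M)\|_2^2.\tag{A.2}
$$
Subtract $\tau^\star$, divide by $\theta$ and let $\theta\downarrow0$ to obtain the left inequality in (3). Thus the worst-case loss equals $\tau^\star$ at $\beta^\star$ and exceeds $\tau^\star$ at every other $\beta$. ∎

### A.2. Proofs of Section 4

In each of (4) and (5), the constraints not involving $\tau$ are jointly convex in their variables. Both theorems therefore reduce to the following claim.

$(\ast)$ *A pair $(\mu,M)$ extends to a point satisfying the constraints not involving $\tau$ if and only if $(\mu,M-\mu\mu^\top)\in\mathbb U$.*

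Indeed, $(\ast)$ exhibits $\mathbb K$ as the projection of a convex set and turns the program into (2), so Proposition 3.1 applies. Both sides of $(\ast)$ require $M\succeq\varepsilon I_p$. In proving $(\ast)$ we assume this and write $\Sigma=M-\mu\mu^\top$.

*Proof of Theorem 4.1.* The matrix inequality involving $t$ says that $t\ge t_0$, where $t_0=\mu^\top M^{-1}\mu\ge0$. As $-\log(1-t)$ is increasing, a feasible $t$ exists exactly when $t_0<1$ and both radius constraints hold at $t_0$.

With $v=M^{-1/2}\mu$, the matrix $M^{-1/2}\Sigma M^{-1/2}=I_p-vv^\top$ has eigenvalues $1,\dots,1,1-t_0$. Thus $t_0<1$ is equivalent to $\Sigma\succ0$, and $\det\Sigma=(1-t_0)\det M$. Together with
$$
\operatorname{Tr}[M\widehat\Sigma_k^{-1}]=\operatorname{Tr}[\Sigma\widehat\Sigma_k^{-1}]+\mu^\top\widehat\Sigma_k^{-1}\mu,
$$
this turns the $k$-th radius constraint at $t_0$ into $\mathbb D\big((\mu,\Sigma)\,\|\,(\widehat\mu_k,\widehat\Sigma_k)\big)\le\rho_k$. This proves $(\ast)$. ∎

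**Lemma A.1 (Largest trace).** *Let $\Sigma,\widehat\Sigma\in\mathbb S^p_+$ and $\phi=\operatorname{Tr}\big[(\widehat\Sigma^{1/2}\Sigma\widehat\Sigma^{1/2})^{1/2}\big]$. Then*
$$
\max\left\{\operatorname{Tr}[C]:\begin{bmatrix}\Sigma&C\\C^\top&\widehat\Sigma\end{bmatrix}\succeq0\right\}=\phi\le\sqrt{\operatorname{Tr}[\Sigma]\operatorname{Tr}[\widehat\Sigma]}.
$$

*Proof.* Take any feasible $C$; the choice $C=0$ shows that one exists. Let $A,B\in\mathbb R^{p\times2p}$ be the upper and lower halves of the square root of the block matrix, so that
$$
AA^\top=\Sigma,\qquad BB^\top=\widehat\Sigma,\qquad AB^\top=C.
$$
Let $A^\top B=U\Lambda V^\top$ be a singular value decomposition. The matrices $V\Lambda^2V^\top=B^\top\Sigma B$, $\Sigma\widehat\Sigma$ and $\widehat\Sigma^{1/2}\Sigma\widehat\Sigma^{1/2}$ have the same nonzero eigenvalues, so $\operatorname{Tr}[\Lambda]=\phi$. The entries of the orthogonal matrix $V^\top U$ are at most $1$, and hence
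$$
\operatorname{Tr}[C]=\operatorname{Tr}[A^\top B]=\operatorname{Tr}[\Lambda V^\top U]\le\phi.
$$
Replacing $(A,B)$ by $(AU,BV)$ preserves $AA^\top$ and $BB^\top$. The matrix $(AU)(BV)^\top$ is therefore feasible, and its trace is $\operatorname{Tr}[U^\top A^\top BV]=\phi$. The Cauchy-Schwarz inequality for this trace gives the final bound. ∎

*Proof of Theorem 4.2.* The matrix inequality containing $M-H$ says that $H\preceq\Sigma$. Increasing $H$ preserves all other constraints. Thus feasibility forces $\Sigma\succeq0$, and we may take $H=\Sigma$. Since $\operatorname{Tr}[M]=\operatorname{Tr}[\Sigma]+\|\mu\|_2^2$, the constraints on $C_k$ become
$$
\|\mu-\widehat\mu_k\|_2^2+\operatorname{Tr}[\Sigma+\widehat\Sigma_k-2C_k]\le\rho_k,\qquad\begin{bmatrix}\Sigma&C_k\\C_k^\top&\widehat\Sigma_k\end{bmatrix}\succeq0.
$$
By Lemma A.1, such a $C_k$ exists exactly when $\mathbb W\big((\mu,\Sigma)\,\|\,(\widehat\mu_k,\widehat\Sigma_k)\big)\le\rho_k$. This proves $(\ast)$. ∎

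*Proof of Proposition 4.3.* We check that a ball with center $(\widehat\mu,\widehat\Sigma)$ is compact. The function $\mathbb W$ is continuous, and Lemma A.1 gives
$$
\mathbb W\ge\|\mu-\widehat\mu\|_2^2+\Big(\sqrt{\operatorname{Tr}[\Sigma]}-\sqrt{\operatorname{Tr}[\widehat\Sigma]}\Big)^2,
$$
so its balls are closed and bounded. For $\mathbb D$, let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2}$. Then
$$
\mathbb D=(\mu-\widehat\mu)^\top\widehat\Sigma^{-1}(\mu-\widehat\mu)+\sum_{i=1}^p(\lambda_i-\log\lambda_i-1).
$$
Every term is nonnegative. On a ball, therefore, $\mu$ is bounded and all $\lambda_i$ lie in a fixed compact subinterval of $(0,\infty)$. The ball is thus a sublevel set of a continuous function on a compact set.

In both cases $\mathbb U$ is nonempty and compact, and so is its continuous image $\mathbb K$. The continuous function $s$ attains its maximum on $\mathbb K$. This gives a solution of (2), which extends by $(\ast)$ to a solution of (4) or (5). ∎
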